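\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\overline{R}}
\newcommand{\E}{\overline{E}}
\newcommand{\V}{\overline{V}}
\newcommand{\W}{\overline{W}}
\newcommand{\seqs}{\Omega^{\mathbb N}}
\setlist[enumerate]{nosep,label=(\roman*)}

\title{Typical Sequences for Imprecise Probability:\\ Between Measure and Category}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strictly frequentist upper prevision is the limit superior of averages along a sequence. Which sequences are typical for it? The usual imprecise laws of large numbers only bound the averages. We require the bound to be attained, also for compound trials that are chosen in the light of the past and last for a variable time. For independent repetitions of any coherent upper prevision on any set, we prove that this frequency law is consistent and complete: countably many instances can always be satisfied, and every Borel tail event is decided by two of them. If the upper prevision is continuous from below, as it always is on a finite set, the law determines a unique coherent upper prevision, continuous from below, on the Borel gambles of the whole sequence. This extension satisfies L\'evy's zero-one law in its two-sided form. For a finite outcome set, the cluster points of the relative frequencies almost surely form exactly the credal set, and measure and Baire category are the two extreme cases. The construction extends to arbitrary history-dependent forecasts, for which we prove a Blackwell--Dubins merging theorem and its converse.
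\end{abstract}

\section{Introduction}

\hfill\begin{minipage}{0.55\textwidth}
\footnotesize\emph{Whatever can happen will happen if we make trials enough.}

\hfill --- Augustus De Morgan (1872)
\end{minipage}
\medskip

A precise probability says a great deal about the sequences it produces. Relative frequencies converge to it, so different probabilities have different typical sequences. By Kolmogorov's zero-one law, it also settles every other measurable question about the long run of independent trials.

Fr\"ohlich, Derr and Williamson (2023) have developed a frequentism for sequences whose frequencies diverge. Every sequence $x$ of outcomes induces a coherent upper prevision
\begin{equation}\label{eq:fdw}
\R(X)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n X(x_i),
\end{equation}
and on a finite outcome set every coherent upper prevision arises in this way. They leave open which randomness assumptions should accompany (\ref{eq:fdw}). They also observe that the notions of typicality at hand disagree: in the sense of Lebesgue measure frequencies converge, while in the sense of Baire category they fill the whole simplex.

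The established theory of imprecise processes does not close this gap. Take a coin with probability interval $[1/3,2/3]$. With lower probability one, all cluster points of the frequency of heads lie in this interval. But the same conclusion holds for every larger interval, and the event that (\ref{eq:fdw}) holds has lower probability zero. Convergence of the frequency has lower probability zero and upper probability one, and no amount of data changes either number.

We show that one principle supplies both the randomness assumption and the notion of typicality. It is (\ref{eq:fdw}) itself, demanded of compound trials as well as of single outcomes. The sets on which it fails generate a proper $\sigma$-ideal. For independent trials, this ideal contains every Borel tail event or its complement. It also determines an upper prevision on all Borel gambles, whose conditional imprecision vanishes as the data accumulate. For the coin above, the set of cluster points is then almost surely equal to $[1/3,2/3]$. In particular, a model can now be wrong by being too imprecise.

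\subsection{Forecasting Systems - The Betting Perspective}

Let $\Omega$ be any non-empty set. A \emph{gamble} is a bounded real function. Following Walley (1991), a real functional $\R$ on a linear space of gambles containing the constants is a \emph{coherent upper prevision} if
\begin{enumerate}[label=\textbf{UP\arabic*.},leftmargin=4em]
\item $\R(X)\le\sup X$,
\item $\R(\lambda X)=\lambda\R(X)$ for $\lambda>0$,
\item $\R(X+Y)\le\R(X)+\R(Y)$.
\end{enumerate}
It is then monotone, commutes with adding constants, and satisfies $\inf X\le-\R(-X)\le\R(X)$. We write $\R(A)$ for its value at the indicator $\chi_A$. It is \emph{continuous from below} if $\R(X_j)\to\R(X)$ whenever gambles $X_j$ increase pointwise to a gamble $X$. For finite $\Omega$ this is automatic, and $\R(X)=\max_{p\in K}E_p(X)$ for a unique compact convex set $K$ of probability vectors, the \emph{credal set}.

A \emph{situation} is a finite string $s$ over $\Omega$. Its length is $|s|$, and $\square$ is the empty string. A sequence $x\in\seqs$ has prefixes $x^n=x_1\cdots x_n$, and $[s]$ is the set of sequences with prefix $s$. The \emph{open} sets are the unions of sets $[s]$, and ``Borel'' refers to this topology. A gamble on $\seqs$ is \emph{finitary} if it is a function of $x^n$ for some $n$. A \emph{cut} from $s$ is a set $T$ of extensions of $s$, none a proper prefix of another. We put $[T]=\bigcup_{t\in T}[t]$.

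A \emph{forecasting system} assigns to each situation $s$ a coherent upper prevision $\R_s$ on all gambles on $\Omega$. A \emph{supermartingale} from $s$ is a real function $M$ on $s$ and its extensions such that, for each $t$ in its domain, $M(t\,\cdot)\colon\omega\mapsto M(t\omega)$ is bounded and
\[
\R_t\bigl(M(t\,\cdot)\bigr)\le M(t).
\]
Supermartingales are preserved by sums, positive multiples, adding a constant, taking the minimum with a constant, and stopping at a cut. Put $M_\infty(x)=\liminf_nM(x^n)$. The standard upper prevision of a gamble $f$ on $\seqs$ is its hedging price (de Cooman and Hermans, 2008; Shafer and Vovk, 2019):
\[
\E(f|s)=\inf\{M(s)\colon M\text{ is a bounded supermartingale from }s,\ M_\infty\ge f\text{ on }[s]\}.
\]
We omit $s$ when $s=\square$.

\subsection{Compound Trials - The Frequentist Perspective}

Von Mises (1919) allowed a gambler to choose when to bet. We also let the gambler choose what to bet on, and for how long.

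\begin{definition}
A \emph{trial} at $s$ consists of a cut $T$ of proper extensions of $s$ and a payoff $X\colon T\to[0,1]$. We regard $X$ as the gamble that equals $X(t)$ on $[t]$ and $0$ outside $[T]$. The trial \emph{ends} on the sequences in $[T]$, and it is \emph{total} if $[T]=[s]$. Its \emph{price} is $\E(X|s)$.
\end{definition}

\begin{definition}
A \emph{protocol} assigns a trial $(T_s,X_s)$ to every situation $s$. Along a sequence $x$, put $s_0=\square$ and let $s_i$ be the prefix of $x$ in $T_{s_{i-1}}$, as long as there is one. The $i$th \emph{gain} $Y_i$ is the payoff $X_{s_{i-1}}(s_i)$ minus the price of that trial. The sequence \emph{obeys} the protocol if it satisfies the frequency law:
\begin{enumerate}[label=\textbf{FL.},leftmargin=4em]
\item If all the successive trials end, then $\displaystyle\limsup_{n\to\infty}\frac1n\sum_{i=1}^nY_i=0$.
\end{enumerate}
The other sequences form the \emph{failure set} of the protocol, which is Borel.
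\end{definition}

If $\R_s=\R$ for all $s$ and each trial pays $X(\omega)$ on the next outcome $\omega$, then FL is (\ref{eq:fdw}). A \emph{tail event} is a set of sequences in which membership is unaffected by changing finitely many outcomes. For independent repetitions, our main results read as follows.

\begin{theorem}\label{thm:main}
Let $\R$ be a coherent upper prevision on the gambles on $\Omega$, and let $\R_s=\R$ for all $s$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Consistency.} For any countable family of protocols, some sequence obeys them all.
\item \emph{Completeness.} For every Borel tail event $A$ there are two protocols such that the sequences obeying both either all lie in $A$ or all lie outside $A$.
\item \emph{Uniqueness.} Let $\R$ be continuous from below. There is exactly one coherent upper prevision $\W$ on the Borel gambles on $\seqs$ with the following properties. It is continuous from below, and its marginal on the first outcome is $\R$. When each trial $X$ at $s$ is priced by $\W$ itself, at $\W(y\mapsto X(sy))$, the failure set $N$ of every protocol has $\W(N)=0$.
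\item \emph{Exact law of large numbers.} For finite $\Omega$, the set of cluster points of the relative frequencies equals the credal set of $\R$, outside a set $N$ with $\W(N)=0$.
\end{enumerate}
\end{theorem}

Part (c) makes no reference to hedging or to a particular product of imprecise marginals. The frequency law determines the finite-dimensional previsions as well as their extension.

In Sections~\ref{sec:neg} to~\ref{sec:freq} we work with an arbitrary forecasting system on an arbitrary $\Omega$. Section~\ref{sec:iid} deduces Theorem~\ref{thm:main}, and Section~\ref{sec:merge} compares two forecasting systems.

\section{Negligible Sets}\label{sec:neg}

\subsection{The Argument --- Informally}

The frequency law consists of two inequalities. If the limit superior of the average gain is positive, a gambler can become arbitrarily rich. This happens only on a set of upper probability zero, as in the usual theory. If it is negative, the forecasts keep allowing for something that the sequence never does.

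We therefore discard a second kind of set, consisting of sequences that forever escape an event which keeps upper probability one. For precise forecasts this adds nothing. For vacuous forecasts these are the nowhere dense sets. We have to show that the two kinds of sets together do not cover everything, and that nothing further needs to be discarded.

\subsection{The Argument --- Formally}

\begin{definition}
A set $N\subseteq\seqs$ is \emph{null} if $\E(N|s)=0$ for all $s$. A closed set $F$ is \emph{avoidable} if $\E(F^c|s)=1$ for all $s$. A set is \emph{thin} if it is covered by a countable, possibly empty, family of avoidable sets.
\end{definition}

The following lemma plays the role of Baire's category theorem.

\begin{lemma}\label{lem:baire}
Let $M$ be a bounded supermartingale from $s$. If $M_\infty\ge c$ on $[s]$ outside a thin set, then $M(s)\ge c$.
\end{lemma}

\begin{proof}
Adding a constant, assume $M\ge0$. Suppose that $M(s)<c'<c$, and consider any $t$ with $M(t)<c'$. By coherence, $M(t\omega)<c'$ for some $\omega$. Moreover, for every avoidable $F$ there is an extension $t'$ of $t$ with $[t']\cap F=\emptyset$ and $M(t')<c'$. Otherwise, as $F^c$ is open, we would have $M_\infty\ge c'\chi_{F^c}$ on $[t]$, and so $M(t)\ge c'\E(F^c|t)=c'$.

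Start at $s$ and alternate these two steps, treating in turn the avoidable sets that cover the thin set. This produces $x\in[s]$ outside the thin set with $M_\infty(x)\le c'$, a contradiction.
\end{proof}

In particular, the empty set is avoidable. Thin sets can be glued together even if $\Omega$ is uncountable.

\begin{lemma}\label{lem:glue}
A closed set $F$ is avoidable if, for some $n$, we have $\E(F^c|t)=1$ whenever $|t|\ge n$. If $A_s\subseteq[s]$ is thin for each situation $s$, then $\bigcup_sA_s$ is thin.
\end{lemma}

\begin{proof}
A supermartingale that is at least $1$ in all situations of length $n$ is at least $1$ in the shorter ones. This gives the first claim. For the second, cover $A_s$ by avoidable sets $F_{s,j}$, $j\in\mathbb N$. For each $n$ and $j$, the set $\bigcup_{|s|=n}(F_{s,j}\cap[s])$ is closed, and it is avoidable by the first claim. These countably many sets cover $\bigcup_sA_s$.
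\end{proof}

It follows that thinness of a subset of $[s]$ depends only on the forecasts from $s$ onwards.

\subsection{The Induced Upper Prevision}

\begin{definition}
A \emph{witness} for a gamble $f$ from $s$ is a bounded supermartingale $M$ from $s$ such that $M_\infty\ge f$ on $[s]$ outside a thin set. Put
\[
\V(f|s)=\inf\{M(s)\colon M\text{ is a witness for }f\text{ from }s\}.
\]
A set $N$ is \emph{negligible} if $\V(N|s)=0$ for all $s$. A property holds \emph{almost surely} (a.s.) if it holds outside a negligible set.
\end{definition}

Recall that $g$ is lower semicontinuous if $g(x)=\sup_n\inf_{[x^n]}g$ for all $x$. Finitary gambles, trials and indicators of open sets have this property.

\begin{proposition}\label{prop:basic}
For every situation $s$, the following hold.
\begin{enumerate}
\item $\V(\cdot|s)$ is a coherent upper prevision on all gambles. It is at most $\E(\cdot|s)$, with equality on lower semicontinuous gambles.
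\item $\V(f|s)=\R_s\bigl(\V(f|s\,\cdot)\bigr)$ for every gamble $f$.
\item Let $\varepsilon>0$, let $T$ be a cut from $s$, and let $h\ge0$ be a gamble with $\V(h|t)<\varepsilon$ for all $t\in T$. Then $\V(h\chi_{[T]}|s)\le\varepsilon$.
\item The negligible sets form a $\sigma$-ideal that does not contain $[s]$. A set is negligible if and only if it is the union of a null set and a thin set.
\item If $M$ is a bounded supermartingale from $s$ and $M_\infty\ge f$ a.s.\ on $[s]$, then $\V(f|s)\le M(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:baire}, a witness for $f$ satisfies $M(t)\ge\inf_{[t]}f$ throughout its domain. So $\V(f|s)$ is finite, and UP1--UP3 follow by taking constants, multiples and sums of witnesses. Clearly $\V\le\E$. If $f$ is lower semicontinuous, the same inequality gives $M_\infty\ge f$ everywhere on $[s]$, so equality holds. From now on we truncate witnesses at $\sup f$, so that they take values in $[\inf f,\sup f]$.

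(ii) A witness from $s$ restricts to a witness from each $s\omega$, which gives ``$\ge$''. Conversely, choose witnesses $M_\omega$ from $s\omega$ with $M_\omega(s\omega)\le\V(f|s\omega)+\varepsilon$. Join them by assigning the value $\R_s(\V(f|s\,\cdot))+\varepsilon$ to $s$. By Lemma~\ref{lem:glue}, the result is a witness from $s$.

(iii) Let $M$ equal $\varepsilon$ until a situation $t\in T$ is reached. From $t$ on, let it follow a witness for $h$ that starts below $\varepsilon$. This is a supermartingale, and by Lemma~\ref{lem:glue} it is a witness for $h\chi_{[T]}$.

(iv) We have $\V([s]\,|s)=1$. Let $N_1,N_2,\ldots$ be negligible. Construct $M_j$ as in (iii), for $h=\chi_{N_j}$, the bound $\varepsilon2^{-j}$, and the cut of all extensions of length $|s|+j$. At each time only finitely many $M_j$ can move, so $\sum_jM_j$ is a supermartingale. Then $\min(1,\sum_jM_j)$ is a witness for $\bigcup_jN_j$ with initial value at most $\varepsilon$.

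Null sets and thin sets are clearly negligible. Conversely, let $N$ be negligible. For each $t$ and $j$, choose a witness for $N$ from $t$ that starts below $1/j$. The union $A$ of their exceptional sets is thin by Lemma~\ref{lem:glue}, and $N\setminus A$ is null.

(v) On $[s]$ we have $f\le M_\infty+c\chi_N$ for some $c>0$ and negligible $N$. Now apply (i).
\end{proof}

By (i) and (ii), both $\V$ and $\E$ are computed on finitary gambles by backward recursion. Also, $\V(f|\cdot)$ is always a bounded supermartingale.

\section{Conditional Previsions in the Limit}\label{sec:levy}

We first record the classical arguments of Ville and Doob in our setting.

\begin{lemma}\label{lem:ville}
Let $M\ge0$ be a supermartingale from $s$, let $c>0$, and let $O$ be the set of $x\in[s]$ along which $M$ ever exceeds $c$. Then $\E(O|s)\le M(s)/c$. Nonnegative supermartingales from $\square$ are a.s.\ bounded along the sequence, and bounded ones converge a.s.
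\end{lemma}

\begin{proof}
Stop $M$ when it first exceeds $c$, truncate at $c$, and divide by $c$. This gives the inequality, and letting $c\to\infty$ gives boundedness.

For convergence, assume $0\le M\le1$ and fix rationals $a<b$. Start with capital $1$, and copy the increments of $M$ from each time it falls below $a$ until it next exceeds $b$. The capital is a nonnegative supermartingale, and it is unbounded wherever $M$ crosses $[a,b]$ infinitely often. Now use Proposition~\ref{prop:basic}(iv).
\end{proof}

Thin sets enter through the next lemma. It says that if an open event never occurs, its upper probability must die out.

\begin{lemma}\label{lem:open}
If $U$ is open, then $\E(U|x^n)\to0$ for almost all $x\notin U$.
\end{lemma}

\begin{proof}
The supermartingale $\E(U|\cdot)=\V(U|\cdot)$ converges a.s. So it suffices to show that, for $0<\delta\le1$ and $m\in\mathbb N$, the closed set
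\[
F=\{x\notin U\colon\E(U|x^n)\ge\delta\text{ for all }n\ge m\}
\]
is avoidable. Let $w=\E(F^c|\cdot)$, which is also a supermartingale, and let $|t|\ge m$. If $[t]$ misses $F$, then $w(t)=1$. Otherwise $w(t)\ge\E(U|t)\ge\delta$. Backward recursion now gives $\gamma:=\inf_tw(t)\ge\delta$, the infimum being over all situations.

Suppose that $\gamma<1$. Then $M=(w-\gamma)/(1-\gamma)$ is a nonnegative bounded supermartingale that equals $1$ whenever $[t]$ misses $F$. Hence $M_\infty\ge\chi_{F^c}$, and the definition of $\E$ gives $M\ge w\ge\gamma>0$ everywhere. But $\inf M=0$. Therefore $\gamma=1$.
\end{proof}

\begin{theorem}[Two-sided L\'evy law]\label{thm:levy}
For every Borel gamble $f$, almost surely
\[
\lim_{n\to\infty}\V(f|x^n)=f(x)=\lim_{n\to\infty}-\V(-f|x^n).
\]
\end{theorem}

\begin{proof}
Call a set $A$ \emph{learnable} if $\V(A^c|x^n)\to0$ for almost all $x\in A$. Open sets are learnable. So are countable unions of learnable sets, by monotonicity and Proposition~\ref{prop:basic}(iv).

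We claim that the complement of a learnable set $A$ is learnable. Fix $s$ and $\varepsilon>0$. Let $T$ be the cut of the first situations $t$, from $s$ onwards, with $\V(A^c|t)<\varepsilon$, and put $U=[T]$. Since $A$ is learnable, $(A\cap[s])\setminus U$ is negligible. Hence $\V(A|t)\le\V(U|t)$ for all extensions $t$ of $s$. By Lemma~\ref{lem:open}, $\V(A|x^n)\to0$ for almost all $x\in[s]\setminus U$. Thus the set
\[
N=\{x\notin A\colon\V(A|x^n)\not\to0\}
\]
satisfies $\V(N|s)\le\V(U\setminus A|s)\le\varepsilon$, by Proposition~\ref{prop:basic}(iii). As $s$ and $\varepsilon$ were arbitrary, $N$ is negligible. This proves the claim, so all Borel sets are learnable.

For rational $c$ we have $f\le c+(\sup|f|+|c|)\chi_{\{f\ge c\}}$. Since $\{f<c\}$ is learnable, $\limsup_n\V(f|x^n)\le c$ a.s.\ on that set. Hence $\limsup_n\V(f|x^n)\le f(x)$ a.s. Apply this to $-f$ as well, and use $-\V(-f|s)\le\V(f|s)$.
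\end{proof}

\begin{corollary}\label{cor:approx}
\leavevmode
\begin{enumerate}
\item For every Borel $f\colon\seqs\to[0,1]$ and $\varepsilon>0$, there is a trial $X$ at $\square$ with $\V(|f-X|)\le\varepsilon$.
\item If every $\R_t$ is continuous from below, then so is every $\V(\cdot|s)$ on the Borel gambles.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) End the trial at the first $t\ne\square$ for which some $c\in[0,1]$ has $\V\bigl(|f-c|\,\big|\,t\bigr)<\varepsilon$, and pay such a $c$. Theorem~\ref{thm:levy}, applied to $|f-c|$ for rational $c$, shows that the trial ends a.s. Now use Proposition~\ref{prop:basic}(iii).

(ii) Let $f_j\uparrow f$ and put $M(t)=\lim_j\V(f_j|t)$. By continuity of the forecasts, $M$ is a bounded supermartingale. By Theorem~\ref{thm:levy}, $M_\infty\ge f_j$ a.s.\ for each $j$, so $M_\infty\ge f$ a.s. Proposition~\ref{prop:basic}(v) gives $\V(f|s)\le M(s)$, and the reverse inequality is monotonicity.
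\end{proof}

\section{From Frequencies to Negligible Sets}\label{sec:freq}

We now show that the negligible sets are exactly what the frequency law excludes. We need one preparation. Note that, on $[s]$, the indicator of a clopen set is the payoff of a total trial at $s$.

\begin{lemma}\label{lem:clopen}
For open $U$, we have $\E(U|s)=\sup\{\E(C|s)\colon C\subseteq U\text{ clopen}\}$.
\end{lemma}

\begin{proof}
Call the supremum $M(s)$. Choose clopen sets $C_\omega\subseteq U$ with $\E(C_\omega|s\omega)\ge M(s\omega)-\varepsilon$. The set $\bigcup_\omega(C_\omega\cap[s\omega])$ is clopen, so Proposition~\ref{prop:basic}(i) and (ii) give $M(s)\ge\R_s(M(s\,\cdot))-\varepsilon$. Thus $M$ is a supermartingale with values in $[0,1]$. It equals $1$ whenever $[t]\subseteq U$. Hence $M_\infty\ge\chi_U$ and $M(s)\ge\E(U|s)$. The reverse inequality is clear.
\end{proof}

\begin{theorem}\label{thm:freq}
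The failure set of every protocol is negligible. Conversely, every negligible set is contained in the union of the failure sets of two protocols.
\end{theorem}

\begin{proof}
Fix a protocol. Let $I$ be the Borel set on which all its successive trials end, and write $\pi_s=\E(X_s|s)$. We use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

\emph{The limit superior is at most $0$.} Let $0<\lambda\le1/2$. In a situation $t$ by which exactly $i$ trials have ended, put
\[
M(t)=\Bigl(1+\lambda\bigl(\E(X_{s_i}|t)-\pi_{s_i}\bigr)\Bigr)\prod_{j=1}^i(1+\lambda Y_j).
\]
Within a trial, $\E(X_{s_i}|\cdot)$ is a supermartingale that starts at the price and ends at the payoff. So $M$ is a positive supermartingale, and it is a.s.\ bounded along the sequence. Since $\log M(s_n)\ge\lambda\sum_{j\le n}Y_j-n\lambda^2$, the limit superior of the average gain is at most $\lambda$ a.s.\ on $I$. Let $\lambda\to0$ along a sequence.

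\emph{The limit superior is at least $0$.} Fix $0<\delta\le1$ and $m\in\mathbb N$. Let $U$ be the open set on which, for some $n\ge m$, the first $n$ trials end and $\sum_{j\le n}Y_j>-n\delta$. Put $B=U\cup I^c$ and $u=\V(B|\cdot)$. Call $t$ a \emph{boundary of order $i$} if $t=s_i$ along some sequence. For such $t$, set
\[
Z(t)=\prod_{j=1}^i(1-\lambda Y_j),\qquad\lambda=\delta/2 .
\]
Fix $n\ge m$ and let $L=e^{n\delta^2/4}$. We show by backward induction on $i\le n$ that
\begin{equation}\label{eq:ind}
u(t)\ge1-Z(t)/L\quad\text{at every boundary $t$ of order }i.
\end{equation}
Let $i=n$. If $\sum_{j\le n}Y_j>-n\delta$, then $[t]\subseteq U$ and $u(t)=1$. Otherwise $\log Z(t)\ge n\lambda\delta-n\lambda^2=\log L$, and (\ref{eq:ind}) is trivial.

Let $i<n$, and consider the gamble
\[
g=1-\frac{Z(t)}{L}\bigl(1-\lambda(X_t-\pi_t)\bigr)\le1 .
\]
It is an increasing affine function of $X_t$, so $\V(g|t)=1-Z(t)/L$. Run $u$ from $t$ and stop it at $T_t$. On $[T_t]$ its limit is at least $g$, by the induction hypothesis. The rest of $[t]$ lies in $I^c\subseteq B$, where the limit is a.s.\ $1$ by Theorem~\ref{thm:levy}. Proposition~\ref{prop:basic}(v) gives $u(t)\ge\V(g|t)$, which is (\ref{eq:ind}).

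Letting $n\to\infty$, we find that $u=1$ at every boundary. A sequence in $I$ passes through infinitely many boundaries. By Theorem~\ref{thm:levy}, almost every such sequence lies in $B$, and hence in $U$. Intersecting over $m$ and rational $\delta$ proves the first assertion.

\emph{The converse.} By Proposition~\ref{prop:basic}(iv), it suffices to find one protocol for a null set and one for a thin set.

Let $N$ be null. At $s$, choose a bounded supermartingale $M\ge0$ with $M(s)<1/4$ and $M_\infty\ge\chi_N$ on $[s]$. The trial at $s$ ends when $M$ first exceeds $1/2$, and pays $1$. By Lemma~\ref{lem:ville}, its price is below $1/2$. On $N$ all trials end and all gains exceed $1/2$, so FL fails.

Let $F_0,F_1,\ldots$ be avoidable. The open set $U_k=(F_0\cup\dots\cup F_k)^c$ has thin complement, so $\E(U_k|s)=\V(U_k|s)=1$. By Lemma~\ref{lem:clopen}, there is a total trial at $s$ that has price at least $1/2$ and pays $0$ outside $U_{|s|}$. On $\bigcup_kF_k$, all these trials end and eventually all gains are at most $-1/2$. So FL fails again.
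\end{proof}

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $\W$ be a coherent upper prevision on the Borel gambles such that $\W(X)=\E(X)$ for every trial $X$ at $\square$. The following are equivalent.
\begin{enumerate}
\item $\W$ vanishes on the failure set of every protocol.
\item $\W$ vanishes on every countable union of avoidable sets.
\item $\W=\V$ on the Borel gambles.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:freq} gives (iii)$\Rightarrow$(i)$\Rightarrow$(ii). Assume (ii). It suffices to treat Borel $f$ with $0\le f\le1$. Let $0<\varepsilon<1$. By Corollary~\ref{cor:approx}(i), there are a trial $X$ and a witness $M\ge0$ for $|f-X|$ with $M(\square)<\varepsilon^2$.

Let $O$ be the set on which $M$ ever exceeds $\varepsilon$. Then $\chi_O$ is a trial of price at most $\varepsilon$, and $|f-X|\le\varepsilon+\chi_O$ outside a thin set. So $\W(|f-X|)\le2\varepsilon$. Since $\W(X)=\V(X)$,
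\[
|\W(f)-\V(f)|\le\W(|f-X|)+\V(|f-X|)\le3\varepsilon .\qedhere
\]
\end{proof}

Under continuity from below, L\'evy's law singles out the same upper prevision, without any mention of frequencies.

\begin{corollary}\label{cor:unique}
Let every $\R_s$ be continuous from below. Let $\W$ be a coherent upper prevision on the Borel gambles that is continuous from below and agrees with $\E$ on finitary gambles. Each of the following is equivalent to $\W=\V$.
\begin{enumerate}
\item $\W$ vanishes on the failure set of every protocol.
\item For every open $U$, the set where $\E(U|x^n)\not\to\chi_U(x)$ has $\W$-value $0$.
\item $\W$ vanishes on every avoidable set.
\end{enumerate}
\end{corollary}

\begin{proof}
A trial is an increasing limit of finitary gambles. So $\W=\V=\E$ on trials at $\square$, by Corollary~\ref{cor:approx}(ii). The Borel sets on which $\W$ vanishes are closed under countable unions. Theorem~\ref{thm:unique} therefore handles (i) and (iii). Condition (ii) holds for $\V$ by Theorem~\ref{thm:levy}, and it implies (iii) on taking $U=F^c$ for avoidable $F$.
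\end{proof}

For finite $\Omega$, there is also a description by precise processes. Let $K_s$ be the credal set of $\R_s$. Each point $\varphi$ of the compact metrizable space $\Phi=\prod_sK_s$ specifies conditional probabilities, and hence a probability measure $P_\varphi$ on $\seqs$.

\begin{proposition}\label{prop:generic}
Let $\Omega$ be finite. For every Borel gamble $f$,
\[
\V(f)=\inf\Bigl\{c\colon\int f\,dP_\varphi\le c\text{ for a comeagre set of }\varphi\in\Phi\Bigr\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:generic}.

\begin{example}\normalfont
If $\Omega$ is finite and all forecasts are precise, then $\Phi$ is a single point and $\V$ is the usual expectation. If all forecasts are vacuous, that is, $\R_s(X)=\sup X$, then supermartingales never increase. Only the empty set is null, and the avoidable sets are the closed nowhere dense sets. So the negligible sets are exactly the meagre sets.
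\end{example}

\section{Independent Repetitions}\label{sec:iid}

Call a forecasting system \emph{independent} if $\R_s$ depends only on $|s|$.

\begin{theorem}[Zero-one law]\label{thm:01}
For an independent forecasting system and a Borel tail event $A$, exactly one of $A$ and $A^c$ is negligible.
\end{theorem}

\begin{proof}
If $|s|=|s'|$, the map $sy\mapsto s'y$ preserves the forecasts, the thin sets and membership in $A$. So $\V(A|s)$ depends only on $|s|$. By Proposition~\ref{prop:basic}(ii), it is a constant $c$. Theorem~\ref{thm:levy} gives $\chi_A=c$ a.s., and the whole space is not negligible.
\end{proof}

For the next two results, let $\R_s=\R$ for all $s$. A \emph{selection rule} is a map $\sigma$ from situations to $\{0,1\}$. It selects $x_{n+1}$ when $\sigma(x^n)=1$.

\begin{theorem}\label{thm:lln}
Fix a selection rule and a gamble $X$ on $\Omega$. For almost every sequence from which infinitely many outcomes $y_1,y_2,\ldots$ are selected,
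\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^nX(y_i)=\R(X).
\]
If $\Omega$ is finite, then for almost every such sequence the set of cluster points of the relative frequencies of $(y_i)$ is exactly the credal set $K$ of $\R$.
\end{theorem}

The proof is in Appendix~\ref{app:lln}. The conclusion holds for countably many rules and gambles at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:freq} and Proposition~\ref{prop:basic}(iv). Part (b) follows from Theorems~\ref{thm:01} and~\ref{thm:freq}.

For (c), note that $\V(y\mapsto X(sy))=\V(X|s)=\E(X|s)$ for every trial $X$ at $s$. So $\V$ has the required properties, by Proposition~\ref{prop:basic}, Corollary~\ref{cor:approx}(ii) and Theorem~\ref{thm:freq}.

Suppose that $\W$ has them too. Let $f$, with values in $[0,1]$, depend on the first $k$ outcomes. Divide the sequence into consecutive blocks $b_1,b_2,\ldots$ of length $k$, and consider two protocols. In the first, each block is a trial with payoff $f(b_i)$ and price $\W(f)$. In the second, each outcome is a trial. If $t$ is the part of the current block seen so far, this trial pays $\E(f|t\omega)$ on the outcome $\omega$. Its price is $\R(\E(f|t\,\cdot))=\E(f|t)$, so the gains over the $i$th block add up to $f(b_i)-\E(f)$.

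Since $\W$ vanishes on both failure sets, some sequence obeys both protocols. Along it,
\[
\W(f)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^nf(b_i)=\E(f).
\]
Thus $\W$ and $\V$ agree on finitary gambles, and by continuity they assign the same prices to all trials. Corollary~\ref{cor:unique} gives $\W=\V$.

Part (d) is now Theorem~\ref{thm:lln} for the rule that selects everything.
\end{proof}

Imprecise marginals admit many competing products. The argument above shows that the frequency law selects the one given by backward recursion, which is known as forward irrelevance (de Cooman and Miranda, 2008) or as independence in the sense of Peng (2019).

The resulting typical behaviour cannot be reproduced by any ordinary stochastic process, stationary or not.

\begin{proposition}\label{prop:singular}
Let $\Omega$ be finite, let $\R_s=\R$ for all $s$, and suppose that $K$ has more than one point. Then every countably additive Borel probability $Q$ on $\seqs$ is concentrated on a negligible set.
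\end{proposition}

The proof is in Appendix~\ref{app:singular}.

\section{Merging of Imprecise Forecasts}\label{sec:merge}

Can two different forecasters both be right? Let $(\R_s)$ and $(\R'_s)$ be arbitrary forecasting systems on the same $\Omega$. We measure their disagreement about the future by
\[
d(s)=\sup\bigl\{|\E(X|s)-\E'(X|s)|\colon X\text{ is a total trial at }s\bigr\},
\qquad D=\{x\colon d(x^n)\to0\}.
\]
For precise forecasts on a finite set, $d(s)$ is the total variation distance between the two conditional laws of the entire future.

\begin{theorem}\label{thm:merge}
\leavevmode
\begin{enumerate}
\item There are countably many protocols such that every sequence obeying them under both systems lies in $D$.
\item A subset of $D$ is negligible for one system if and only if it is negligible for the other.
\end{enumerate}
Consequently, every set negligible for the second system is negligible for the first if and only if $d(x^n)\to0$ almost surely for the first.
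\end{theorem}

\begin{proof}
(i) Fix a rational $\delta>0$. Call $s$ \emph{active} if some total trial at $s$ has $\E(X|s)-\E'(X|s)>\delta$. At an active situation, use such a trial. At any other, use the trial that waits for the next active situation and pays $0$.

Suppose that $x$ has infinitely many active prefixes. Then all trials end, and no two waiting trials are consecutive. So the average gain under the second system eventually exceeds that under the first by at least $\delta/3$. The two limits superior cannot both be $0$. Take these protocols for all rational $\delta>0$ and both orders of the systems.

(ii) By Lemma~\ref{lem:clopen}, $|\E(U|s)-\E'(U|s)|\le d(s)$ for open $U$. Let ``almost surely'' refer to the first system. By symmetry and Proposition~\ref{prop:basic}(iv), it suffices to show that $d(x^n)\to1$ a.s.\ on every set that is avoidable or null for the second.

If $F$ is avoidable for the second system, then $\E'(F^c|x^n)=1$. By Lemma~\ref{lem:open}, however, $\E(F^c|x^n)\to0$ a.s.\ on $F$.

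If $N$ is null for the second system, Lemma~\ref{lem:ville} gives open sets $O_{s,j}$ with $N\cap[s]\subseteq O_{s,j}\subseteq[s]$ and $\E'(O_{s,j}|s)\le1/j$. The Borel set
\[
N^*=\bigcap_{n,j}\ \bigcup_{|s|=n}O_{s,j}
\]
contains $N$, and $\V(N^*|s)\le\inf_j\E(O_{s,j}|s)\le d(s)$. By Theorem~\ref{thm:levy}, $\V(N^*|x^n)\to1$ a.s.\ on $N^*$.

Finally, (i) and Theorem~\ref{thm:freq} show that $D^c$ is the union of a set negligible for the first system and a set negligible for the second. This gives ``only if'', and (ii) gives ``if''.
\end{proof}

The corresponding statement for null sets is false. Every null set of the vacuous forecaster is null for a fair coin, yet the two never agree.

For probability vectors, let $\rho(p,q)=\sum_\omega\sqrt{p(\omega)q(\omega)}$. For credal sets, let
\[
h(K,K')=1-\min\Bigl\{\min_{p\in K}\max_{q\in K'}\rho(p,q),\ \min_{q\in K'}\max_{p\in K}\rho(p,q)\Bigr\},
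\]
which is their squared Hausdorff distance in the Hellinger metric.

\begin{corollary}\label{cor:kakutani}
For two independent forecasting systems, either the negligible sets coincide, or $\seqs$ is the union of a set negligible for the first and a set negligible for the second. If $\Omega$ is finite and the credal sets for the $n$th outcome are $K_n$ and $K'_n$, the first alternative holds if and only if $\sum_nh(K_n,K'_n)<\infty$.
\end{corollary}

The proof is in Appendix~\ref{app:kakutani}.

\section{Related Work}

The question comes from Fr\"ohlich, Derr and Williamson (2023), who construct one sequence for each coherent upper prevision on a finite set. Papamarcou and Fine (1991), following Walley and Fine (1982), construct sequences whose upper probabilities are unchanged by countably many selection rules. Theorem~\ref{thm:lln} shows that almost every sequence has both properties, with the whole credal set as its set of cluster points. Part (a) of Theorem~\ref{thm:main} corresponds to Wald's (1937) existence theorem for collectives. The converse in Theorem~\ref{thm:freq} extends Ville's (1939) idea that every null set can be excluded by a gambling strategy.

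The strong laws of Maccheroni and Marinacci (2005) and de Cooman and Miranda (2008) confine the cluster points to the interval between the lower and upper means. Under suitable hypotheses, Chen (2016) and Zhang (2023) show that the bounds are attained with \emph{upper} probability one. In Theorem~\ref{thm:main}(d) they are attained with \emph{lower} probability one, for an extension that this kind of requirement determines uniquely.

Kumar and Fine (1985) and Grize and Fine (1987) construct stationary lower probabilities that support divergent averages. Their concern is monotone continuity, which we require only from below for the upper prevision. For invariant envelopes that are continuous in both directions, averages converge (Cerreia-Vioglio et al., 2016).

The closest technical predecessor is Shafer, Vovk and Takemura (2012). They prove the one-sided law $\liminf_n\E(f|x^n)\ge f(x)$ outside a set of upper probability zero. Their zero-one law for tail events allows a third case, with lower probability zero and upper probability one. That case does occur for $\E$, and Theorems~\ref{thm:levy} and~\ref{thm:01} show that it disappears for $\V$. T'Joens, De Bock and de Cooman (2021) characterize $\E$, for finite $\Omega$, as the most conservative model satisfying their axioms. Our supermartingale arguments belong to this tradition. Approximating open sets by clopen sets without countable additivity goes back to Dubins and Savage (1965) and Purves and Sudderth (1976), and Purves and Sudderth (1983) prove zero-one laws in that precise setting. The vacuous case of our results is classical: see Oxtoby (1980) for the topological zero-one law and Olsen (2004) for generic frequencies.

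In the theory of imprecise randomness of de Cooman and De Bock (2022), a sequence stays random when the forecasts are made less precise. Persiau, De Bock and de Cooman (2022) show that, for several such notions, an interval forecast can have the same random sequences as a non-computable precise forecasting system. Theorem~\ref{thm:merge} and Proposition~\ref{prop:singular} show how the picture changes once thin sets are excluded. The precise antecedents of Section~\ref{sec:merge} are Blackwell and Dubins (1962), Dawid (1985), Kalai and Lehrer (1994) and Kakutani (1948).

\section{Conclusion}

Once the strictly frequentist definition of an upper prevision is applied to compound trials, it carries its own notion of typicality. For independent repetitions it is consistent and decides every Borel tail event. Under continuity from below, it fixes the joint model uniquely. On a finite outcome set, measure and category are the versions of this notion that belong to the smallest and the largest credal sets. The theory also gives convexity a frequentist meaning: a sequence may have a non-convex set of cluster points, but a typical sequence of repetitions does not.

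These results are asymptotic. They give no rates, and they do not say which forecasting system fits a given phenomenon. Two natural next steps are an effective version, which would lie between algorithmic randomness and genericity, and a version in continuous time.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item D. Blackwell and L. Dubins. Merging of opinions with increasing information. \emph{Annals of Mathematical Statistics}, 33, 1962.
\item S. Cerreia-Vioglio, F. Maccheroni and M. Marinacci. Ergodic theorems for lower probabilities. \emph{Proceedings of the American Mathematical Society}, 144, 2016.
\item Z. Chen. Strong laws of large numbers for sub-linear expectations. \emph{Science China Mathematics}, 59, 2016.
\item A. P. Dawid. Calibration-based empirical probability. \emph{Annals of Statistics}, 13, 1985.
\item G. de Cooman and J. De Bock. Randomness is inherently imprecise. \emph{International Journal of Approximate Reasoning}, 141, 2022.
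\item G. de Cooman and F. Hermans. Imprecise probability trees: Bridging two theories of imprecise probability. \emph{Artificial Intelligence}, 172, 2008.
\item G. de Cooman and E. Miranda. Weak and strong laws of large numbers for coherent lower previsions. \emph{Journal of Statistical Planning and Inference}, 138, 2008.
\item A. De Morgan. \emph{A Budget of Paradoxes}. Longmans, Green, 1872.
\item L. E. Dubins and L. J. Savage. \emph{How to Gamble If You Must}. McGraw-Hill, 1965.
\item C. Fr\"ohlich, R. Derr and R. C. Williamson. Strictly frequentist imprecise probability. arXiv:2302.03520, 2023.
\item Y. L. Grize and T. L. Fine. Continuous lower probability-based models for stationary processes with bounded and divergent time averages. \emph{Annals of Probability}, 15, 1987.
\item S. Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49, 1948.
\item E. Kalai and E. Lehrer. Weak and strong merging of opinions. \emph{Journal of Mathematical Economics}, 23, 1994.
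\item A. Kumar and T. L. Fine. Stationary lower probabilities and unstable averages. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 69, 1985.
\item L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\item F. Maccheroni and M. Marinacci. A strong law of large numbers for capacities. \emph{Annals of Probability}, 33, 2005.
\item L. Olsen. Extremely non-normal numbers. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 137, 2004.
\item J. C. Oxtoby. \emph{Measure and Category}. Springer, 2nd edition, 1980.
\item A. Papamarcou and T. L. Fine. Unstable collectives and envelopes of probability measures. \emph{Annals of Probability}, 19, 1991.
\item S. Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.
\item F. Persiau, J. De Bock and G. de Cooman. On the (dis)similarities between stationary imprecise and non-stationary precise uncertainty models in algorithmic randomness. arXiv:2204.09499, 2022.
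\item R. A. Purves and W. D. Sudderth. Some finitely additive probability. \emph{Annals of Probability}, 4, 1976.
\item R. A. Purves and W. D. Sudderth. Finitely additive zero-one laws. \emph{Sankhy\=a A}, 45, 1983.
\item G. Shafer and V. Vovk. \emph{Game-Theoretic Foundations for Probability and Finance}. Wiley, 2019.
\item G. Shafer, V. Vovk and A. Takemura. L\'evy's zero-one law in game-theoretic probability. \emph{Journal of Theoretical Probability}, 25, 2012.
\item N. T'Joens, J. De Bock and G. de Cooman. A particular upper expectation as global belief model for discrete-time finite-state uncertain processes. \emph{International Journal of Approximate Reasoning}, 131, 2021.
\item J. Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\item R. von Mises. Grundlagen der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 5, 1919.
\item A. Wald. Die Widerspruchsfreiheit des Kollektivbegriffes der Wahrscheinlichkeitsrechnung. \emph{Ergebnisse eines Mathematischen Kolloquiums}, 8, 1937.
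\item P. Walley. \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.
\item P. Walley and T. L. Fine. Towards a frequentist theory of upper and lower probability. \emph{Annals of Statistics}, 10, 1982.
\item L.-X. Zhang. The sufficient and necessary conditions of the strong law of large numbers under sub-linear expectations. \emph{Acta Mathematica Sinica, English Series}, 39, 2023.
\end{list}}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:generic}}\label{app:generic}

Call the right-hand side $\W(f)$. By Baire's theorem, $\W$ is a coherent upper prevision. It is continuous from below by monotone convergence, since countable intersections of comeagre sets are comeagre. For finitary $f$, the map $\varphi\mapsto\int f\,dP_\varphi$ is continuous, and by backward recursion its maximum is $\E(f)$. Non-empty open subsets of $\Phi$ are not meagre, so $\W(f)=\E(f)$.

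Let $F$ be avoidable and $\varepsilon>0$. The map $\varphi\mapsto P_\varphi(F)$ is a decreasing limit of continuous maps, so $\{\varphi\colon P_\varphi(F)<\varepsilon\}$ is open. To see that it is dense, prescribe $\varphi$ on all situations of length less than $n$. For each $t$ of length $n$, Lemma~\ref{lem:clopen} gives a clopen set $C_t\subseteq F^c$ with $\E(C_t|t)>1-\varepsilon$. Its indicator is finitary by compactness, so we can choose $\varphi$ from $t$ onwards to attain this value. Then $P_\varphi(F)<\varepsilon$.

Hence $\W(F)=0$, and Corollary~\ref{cor:unique} gives $\W=\V$. \qed

\subsection{Proof of Theorem~\ref{thm:lln}}\label{app:lln}

Rescale $X$ to take values in $[0,1]$. When $\sigma(s)=1$, use the trial that pays $X$ on the next outcome. When $\sigma(s)=0$, wait for the next situation with $\sigma=1$ and pay $0$. If infinitely many outcomes are selected, all trials end. The waiting trials have gain $0$, and the others make up at least $(n-1)/2$ of the first $n$ trials. So FL for this protocol gives the first assertion, by Theorem~\ref{thm:freq}.

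Now let $\Omega$ be finite. Applying the first assertion to a countable dense set of gambles shows that a.s.\ all cluster points lie in $K$.

For the reverse inclusion, fix $p\in K$, $\delta>0$ and $m\in\mathbb N$. Let $B$ be the event that only finitely many outcomes are selected, or that for some $n\ge m$ the relative frequency of $y_1,\ldots,y_n$ is within $\delta$ of $p$. Put $u=\V(B|\cdot)$ and fix $n\ge m$. Suppose that $i\le n$ outcomes have been selected in the situation $t$. Let $a_n(t)$ be the probability that these outcomes, followed by $n-i$ independent draws from $p$, have relative frequency within $\delta$ of $p$.

We show that $u(t)\ge a_n(t)$, by backward induction on $i$. For $i=n$, either $a_n(t)=0$ or $[t]\subseteq B$. Let $i<n$. If $\sigma(t)=1$, then
\[
u(t)=\R\bigl(u(t\,\cdot)\bigr)\ge E_p\bigl(a_n(t\,\cdot)\bigr)=a_n(t).
\]
If $\sigma(t)=0$, stop $u$ at the first extensions $t'$ with $\sigma(t')=1$. There $u(t')\ge a_n(t')=a_n(t)$ by the case just treated. The sequences in $[t]$ that reach no such $t'$ lie in $B$, where $u$ tends to $1$ a.s. Proposition~\ref{prop:basic}(v) gives $u(t)\ge a_n(t)$.

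By the weak law of large numbers, $a_n(t)\to1$ for each fixed $t$. So $u=1$ everywhere, and $B$ holds a.s.\ by Theorem~\ref{thm:levy}. Intersect over $m$, rational $\delta$ and a countable dense set of $p\in K$. The set of cluster points is closed, so it contains $K$. \qed

\subsection{Proof of Proposition~\ref{prop:singular}}\label{app:singular}

Choose a gamble $X$, a point $p\in K$ and a number $c$ with $E_p(X)<c<\R(X)$. Let $G$ be the event that $\frac1n\sum_{i\le n}X(x_i)>c$ for infinitely many $n$. By Theorem~\ref{thm:lln}, $G^c$ is negligible.

Given $\varepsilon>0$, choose $n_1<n_2<\cdots$ successively so that the sets
\[
C_k=\Bigl\{x\colon\frac1n\sum_{i\le n}X(x_i)>c\text{ for some }n\text{ with }n_k<n\le n_{k+1}\Bigr\}
\]
satisfy $Q(G\setminus C_k)\le\varepsilon2^{-k}$. Then $F=\bigcap_kC_k$ is closed and $Q(G\setminus F)\le\varepsilon$.

By backward recursion, $\E(C_k^c|s)$ is at least the probability of $C_k^c$ when $s$ is continued by independent draws from $p$. This probability tends to $1$ by the strong law of large numbers. So $F$ is avoidable. The union of $G^c$ and the sets $F$ for $\varepsilon=1,1/2,1/3,\ldots$ is negligible and has $Q$-probability one. \qed

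\subsection{Proof of Corollary~\ref{cor:kakutani}}\label{app:kakutani}

For independent systems, $d(s)$ depends only on $|s|$. Hence $D$ is either $\seqs$ or empty, and Theorem~\ref{thm:merge} gives the respective alternative. The two alternatives exclude each other by Proposition~\ref{prop:basic}(iv).

Let $\Omega$ be finite, so that total trials are finitary. Write $h_n=h(K_n,K'_n)$, and fix $s$ and a horizon $N>|s|$. Let $\mathcal M$ be the set of laws of $(x_{|s|+1},\ldots,x_N)$ whose conditional probabilities for the $n$th outcome lie in $K_n$. Define $\mathcal M'$ likewise. These sets are compact and convex. Their upper envelopes are $\E(\cdot|s)$ and $\E'(\cdot|s)$ on gambles that depend on these outcomes. We use the standard bounds $1-\rho\le\mathrm{TV}\le\sqrt{1-\rho^2}$ on total variation distance.

Suppose that $\sum_nh_n<\infty$. Given a law in either set, replace each of its conditional probabilities by a closest point in the other credal set. By backward induction, the two laws have affinity $\rho$ at least $r=\prod_{n>|s|}(1-h_n)$. This holds for every $N$, so $d(s)\le\sqrt{1-r^2}$, which tends to $0$ as $|s|\to\infty$.

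Suppose that $\sum_nh_n=\infty$. After exchanging the systems if necessary, there are $p_n\in K_n$ such that the numbers $\rho_n=\max_{q\in K'_n}\rho(p_n,q)$ satisfy $\sum_n(1-\rho_n)=\infty$. Let $P\in\mathcal M$ be the product of the $p_n$. By backward induction, its affinity with every $Q\in\mathcal M'$ is at most $\prod_{|s|<n\le N}\rho_n$. As in Le Cam (1986), the minimax theorem gives
\[
d(s)\ge\max_{0\le f\le1}\ \min_{Q\in\mathcal M'}\bigl(E_P(f)-E_Q(f)\bigr)
=\min_{Q\in\mathcal M'}\mathrm{TV}(P,Q)\ge1-\prod_{|s|<n\le N}\rho_n .
\]
Letting $N\to\infty$ shows that $d(s)=1$ for all $s$. \qed

\end{document}
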